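# Rank Screening under Covariate-Dependent Censoring: A Cube-Root Law for Monotone Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the cost of model-free screening when censoring is independent of the response only given the whole covariate vector. The $p$ covariates are independent, and the survival function is an unknown coordinatewise monotone function of $s$ of them. The censoring law may depend on all covariates in any way, subject to positivity. With complete data, one pass of Spearman correlations suffices. With censoring, we give a rank procedure that has the sure-screening property at every censoring rate and runs in time $p^{O(s^{1/3})}$ in the ultrahigh-dimensional regime. The exponent $1/3$ is optimal among statistical query algorithms. The procedure needs $\exp\{O(\sqrt s\log s)\}\log p$ observations, and every procedure needs $\exp\{\Omega(\sqrt s)\}$. Both lower bounds hold at every signal level below an exact threshold, above which marginal screening suffices.

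## 1 Introduction

Survival studies in genomics often record far more covariates than subjects, and their analysis begins by discarding most of the covariates. Sure independence screening (Fan and Lv 2008) does this by ranking marginal correlations, and later versions dispense with a regression model (Zhu et al. 2011; Li et al. 2012). Spearman's correlation is the natural choice when effects are monotone. For independent covariates and a complete response, every active covariate of a monotone model has a nonzero Spearman correlation. All correlations above a fixed level are then found from $O(\log p)$ observations in one pass.

For a censored response, marginal screening has been developed for hazard models (Zhao and Li 2012; Gorst-Rasmussen and Scheike 2013) and in model-free forms (He, Wang, and Hong 2013; Song et al. 2014; Xu, Li, and Ying 2020; Chen, Peng, and Zhou 2026). Wang, Yan, and Yan (2023) imputed the censored ranks by local Kaplan–Meier estimation and found that the resulting Spearman screening tolerates high censoring rates. Their theory assumes that the response $Y$ and the censoring time $C$ are independent given each single covariate $X_k$.

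The standard assumption of survival analysis is instead independence given the whole vector $\boldsymbol X$. The single-covariate version typically fails once two covariates affect both times. In the first simulation design of Wang, Yan, and Yan, for instance, $Y$ and $C$ both load on $X_5$, so they are dependent given $X_1$. This leaves open whether Spearman screening is possible under the standard assumption without modelling $Y$ or $C$, and at what cost. Some structure is needed (Robins and Ritov 1997). We use the structure that motivates Spearman screening, namely sparsity and monotonicity.

The closest quantitative results come from learning theory. Monotone Boolean functions of $s$ variables are approximated by polynomials of degree $O(\sqrt s)$ (Bshouty and Tamon 1996), and learning them takes $\exp\{\Omega(\sqrt s)\}$ examples (Blum, Burch, and Langford 1998). Their relevant variables are easy to find from clean labels (Mossel, O'Donnell, and Servedio 2004). Under adversarial label noise, Dachman-Soled et al. (2015) showed that the statistical query cost is $p^{\sqrt s}$, up to a logarithmic factor in the exponent. Censoring turns out to have a different exponent.

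Our contributions are the following.

- We give a rank procedure with the sure-screening property under arbitrary covariate-dependent censoring. It searches interactions with only $O(s^{1/3})$ new covariates at a time, and it estimates no survival or censoring curve.
- We prove that the cube root cannot be improved. The censored outcome can be independent of every $cs^{1/3}$ covariates while one covariate has a large Spearman correlation with $Y$.
- When $\log p$ is a power of $n$, we locate the largest sparsity at which screening is possible, $s=(\log n)^{2+o(1)}$. We also find the exact signal level above which both obstacles disappear.

## 2 Screening Procedures

Let $Y$ and $X_1,\ldots,X_p$, $p\ge2$, have continuous distribution functions $F$ and $F_1,\ldots,F_p$. Put $U_k=F_k(X_k)$ and $V=F(Y)$. The Spearman correlation of $X_k$ with the uncensored response is
$$\rho_k=12\,\mathrm{Cov}(U_k,V).$$
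We observe $n$ independent copies of $(\boldsymbol X,O)$, where $O=(Y^*,\delta)$, $Y^*=Y\wedge C$ and $\delta=I(Y\le C)$. For a fixed $\rho>0$, the goal is a small set containing $\mathcal D_\rho=\{k:|\rho_k|\ge\rho\}$.

We first measure how much correlation censoring can hide from a marginal statistic. For $\alpha,\lambda\in(0,1)$, let $\mathcal K$ be the set of laws of $(U,V,\delta)$ such that $U$ and $V$ are uniform on $[0,1]$, $\mathrm{pr}(\delta=0)\le\alpha$ and $\mathrm{pr}(\delta=1\mid U,V)\ge\lambda$. Let $\mathcal K_0\subset\mathcal K$ consist of the laws under which $U$ is independent of $(\delta,\delta V)$. Define
$$\rho^*(\alpha,\lambda)=\sup_{\mathcal K_0}12\,\mathrm{Cov}(U,V).$$
This is a worst-case bound in the spirit of Peterson (1976); see Cutbill and Tabri (2022) for Kendall's $\tau$ with missing data.

**Proposition 1.** *We have $0<\rho^*(\alpha,\lambda)\le\alpha(3-\alpha)/2$, and $\rho^*(\alpha,\lambda)\to\alpha(3-\alpha)/2$ as $\lambda\downarrow0$.*

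At censoring rates of 45% and 65%, the limit is about $0.57$ and $0.76$. To detect weaker correlations we use interactions. Let
$$\mathcal H=\{\delta I(Y^*\le t),\ I(Y^*>t):\ -\infty\le t\le\infty\}.$$
For an integer $N$ and a nonempty $T\subset\{1,\ldots,p\}$, define
$$\Gamma(T)=\sup_{h\in\mathcal H}\ \max_{u\in\{0,1/N,\ldots,1\}^T}\Big|E\Big[h(O)\prod_{k\in T}\{I(U_k\le u_k)-u_k\}\Big]\Big|.\tag{1}$$
Such products appear in the independence tests of Deheuvels (1981). The estimator $\widehat\Gamma(T)$ uses the sample mean, with $U_k$ replaced by the rank of $X_k$ divided by $n$.

Given integers $d,d'$ and a set $A$, call $T$ *eligible for $A$* if
$$1\le|T\setminus A|\le d,\qquad |T\cap A|\le d'.$$
The procedure has tuning parameters $(d,d',N,\gamma)$.

1. Start from $A=\emptyset$.
2. While some eligible $T$ has $\widehat\Gamma(T)\ge\gamma$, replace $A$ by $A\cup T$.
3. Return the final set $\widehat{\mathcal A}$.

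The choice $(d,d')=(1,0)$ is marginal screening. The output is invariant under increasing transformations of time and of each covariate. Adding a bounded number of new coordinates at each step is related to the leap complexity of Abbe, Boix-Adserà, and Misiakiewicz (2023).

## 3 Theoretical Properties

Write $S(t\mid\boldsymbol X)=\mathrm{pr}(Y>t\mid\boldsymbol X)$ and $S(t\mid\boldsymbol X_A)=\mathrm{pr}(Y>t\mid X_k,\ k\in A)$. We use the following conditions.

**(C1)** The covariates are independent. The function $S(t\mid\boldsymbol x)$ depends only on the coordinates in a set $\mathcal D$ with $|\mathcal D|\le s$. It is monotone in each of them, in an unknown direction that does not depend on $t$ or on the other coordinates.

**(C2)** Given $\boldsymbol X$, the variable $V$ has a density bounded by $L$.

**(C3)** $Y$ and $C$ are independent given $\boldsymbol X$. Moreover, $\mathrm{pr}(C\ge Y\mid\boldsymbol X,Y)\ge\lambda$ and $\mathrm{pr}(\delta=0)\le\alpha$.

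Condition (C1) allows interactions of any order and requires no smoothness in $\boldsymbol x$. Condition (C2) bounds the concentration of the response on the rank scale. Condition (C3) assumes no sparsity, smoothness or monotonicity of the censoring law. Positivity is imposed on the whole support because $\rho_k$ depends on the whole law of $Y$.

**Theorem 1.** *Fix $\lambda,\rho\in(0,1)$ and $L\ge1$. There is a constant $b=b(\lambda,L,\rho)$ and, for every $s\ge2$, a choice of tuning parameters with the following property. Put $\Lambda_s=\exp(b\sqrt s\log s)$. If (C1)–(C3) hold and $n\ge\Lambda_s\log p$, then with probability at least $1-\exp(-n/\Lambda_s)$:*

*(i) (Sure-Screening Property) $\mathcal D_\rho\subset\widehat{\mathcal A}$. Moreover, the set $A=\widehat{\mathcal A}$ satisfies*
$$\sup_tE\big|S(t\mid\boldsymbol X)-S(t\mid\boldsymbol X_A)\big|\le\rho/12 .$$

*(ii) (Model Size) $|\widehat{\mathcal A}|\le\Lambda_s$.*

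*(iii) (Running Time) The procedure uses at most $e^{bs\log s}\,p^{\,bs^{1/3}}\,n\log n$ operations.*

The selected set nearly determines the whole conditional survival curve, and its size bound does not involve $p$. The censoring mechanism enters only through $\lambda$.

The cube root arises as follows. Tilt each unselected active covariate by an amount $\theta$ towards longer survival. The tilted population can be examined through interactions of order $s\theta^2$. Along the tilt, the derivative of a survival probability is a sum of Spearman-type covariances. Since the probability is bounded, this sum is $O(1/\theta)$ somewhere on the path. At that point the survival function is close to a sum of interactions of order $O(1/\theta)$. The two orders balance at $\theta=s^{-1/3}$. Positivity ensures that the tilted population, although exponentially rare, is still observed.

For the lower bound, recall the statistical query model of Kearns (1998). An algorithm with tolerance $\tau$ adaptively chooses functions $\psi(\boldsymbol X,O)\in[-1,1]$. For each one, it receives an arbitrary number within $\tau$ of $E\psi$. Apart from locating quantiles, our procedure uses the data only through such averages.

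**Theorem 2.** *Let $0<\rho<\rho^*(\alpha,\lambda)$. There are positive constants $c,s_0,L_0$, depending only on $(\rho,\alpha,\lambda)$, such that the following hold for $s\ge s_0$, $L\ge L_0$ and $p\ge s^2$. All models below satisfy (C1)–(C3).*

*(i) (Invisible Signal) In some model $\mathcal D_\rho\ne\emptyset$, although $O$ is independent of $\boldsymbol X_T$ whenever $|T|\le cs^{1/3}$.*

*(ii) (Computation) Suppose that a randomized algorithm makes at most $q$ queries of tolerance $\tau$ and selects at most $\ell$ covariates. For some model and some valid answers,*
$$\mathrm{pr}(\mathcal D_\rho\subset\widehat{\mathcal A})\le \ell/p+q\,\tau^{-2}p^{-cs^{1/3}}.$$

*(iii) (Sample Size) For any procedure that selects at most $\ell$ covariates from $n$ observations, some model has*
$$\mathrm{pr}(\mathcal D_\rho\subset\widehat{\mathcal A})\le4\ell/p+4n^2e^{-c\sqrt s}.$$

In the model of part (i), any utility computed from $(X_k,Y^*,\delta)$ has the same sampling law for a strongly active covariate as for pure noise. This covers every marginal method based on imputation or weighting. Parts (i) and (iii) involve no computational restriction.

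**Theorem 3 (Marginal screening above the threshold).** *Let $\rho>\rho^*(\alpha,\lambda)$. There are $N,\gamma,b$, depending only on $(\rho,\alpha,\lambda)$, with the following property. If the covariates are independent and (C3) holds, the procedure with $(d,d')=(1,0)$ gives $\mathcal D_\rho\subset\widehat{\mathcal A}$ and $|\widehat{\mathcal A}|\le b$ with probability at least $1-bp\,e^{-n/b}$.*

To combine the theorems, take $\log p\asymp n^\zeta$ with $0<\zeta<1$, let $L\ge L_0$, and allow the usual $n/\log n$ selected covariates. For a small constant $c'$ and a large constant $b'$, we obtain the following.

| Signal | Sparsity | Sure screening |
|---|---|---|
| $\rho>\rho^*$ | any $s$ | possible in one marginal pass |
| $\rho<\rho^*$ | $s_0\le s\le c'(\log n/\log\log n)^2$ | possible in time $p^{O(s^{1/3})}$; statistical query algorithms need $q\tau^{-2}\ge p^{\Omega(s^{1/3})}$ |
| $\rho<\rho^*$ | $s\ge b'\log^2n$ | impossible |

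## 4 Conclusion

Under the standard censoring assumption, Spearman screening of monotone models remains possible at every censoring rate. Below the level $\rho^*$, however, it is no longer a marginal problem. Its computational exponent is of order $s^{1/3}$, and the logarithm of the required sample size grows roughly like $\sqrt s$.

The results have several limits. The bounds on the logarithm of the sample size differ by a factor $\log s$, and the computational lower bound concerns statistical query algorithms. Independence of the covariates strengthens the lower bounds but restricts the upper bounds. The constants are large, so Theorem 1 establishes an order of complexity rather than a practical tuning rule.

## Appendix

We use the following standard facts (O'Donnell 2014, Chapters 2, 8 and 9). Under a product law, a square-integrable $f$ has an orthogonal Hoeffding decomposition $f=\sum_Tf_T$. The component $f_T$ depends only on the coordinates in $T$ and has mean zero in each of them. If $\mathrm{Var}_k$ denotes variance in coordinate $k$ alone, then
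$$E\,\mathrm{Var}_kf=\sum_{T\ni k}\|f_T\|^2,\qquad \mathrm{Var}f\le\sum_kE\,\mathrm{Var}_kf .$$
On the uniform discrete cube, a polynomial $P$ of degree at most $d$ satisfies Bonami's inequality $EP^4\le9^d(EP^2)^2$. If $z'$ is obtained from $z$ by flipping each bit independently with probability $1/4$, then $Ef(z)f(z')=\sum_T2^{-|T|}\|f_T\|^2$.

### A. Estimation and the marginal threshold

**Lemma 1.** *There are absolute constants $b_0,c_0>0$ such that, for $0<\epsilon<1$ and $m\ge1$,*
$$\mathrm{pr}\Big\{\max_{|T|\le m}|\widehat\Gamma(T)-\Gamma(T)|>\epsilon\Big\}\le b_0\epsilon^{-1}\{p(N+1)\}^m e^{-c_0n\epsilon^2/m^2}.$$
*For independent covariates, at most $b_0\epsilon^{-3}$ sets $T$ have $\Gamma(T)\ge\epsilon$.*

*Proof.* The class $\mathcal H$ consists of two chains of indicators. It is therefore covered by $O(1/\epsilon)$ brackets $[h^-,h^+]$ of indicators with $E(h^+-h^-)\le\epsilon/8$. Let $\Pi$ be a product appearing in (1), and let $E_n$ be the sample mean. For $h$ in a bracket,
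$$|(E_n-E)h\Pi|\le|(E_n-E)h^-\Pi|+(E_n+E)(h^+-h^-).$$
Hoeffding's inequality and a union bound make this at most $\epsilon/2$ for all $h$, $T$ and $u$, outside an event of the stated probability.

Replacing $U_k$ by its normalized rank changes $I(U_k\le u)$ for a fraction at most $|E_nI(U_k\le u)-u|+1/n$ of the subjects. We may assume $n\epsilon^2/m^2\ge4$, since otherwise the bound is trivial. By Hoeffding's inequality, all these fractions are at most $\epsilon/(2m)$ outside another such event. This proves the first claim.

If $\Gamma(T)\ge\epsilon$, then $|Eh^-\Pi|\ge\epsilon/2$ for some bracket and some product $\Pi$ on $T$. Products on distinct sets are orthogonal and have norm at most one. By Bessel's inequality, each bracket serves at most $4/\epsilon^2$ sets. ∎

**Proof of Proposition 1.** Take a law in $\mathcal K_0$. Put $\alpha_0=\mathrm{pr}(\delta=0)$ and $e(v)=\mathrm{pr}(V\le v,\delta=0)$. In the identity
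$$\mathrm{Cov}(U,V)=\int_0^1\!\!\int_0^1E\big[I(V\le v)\{I(U\le u)-u\}\big]\,du\,dv,$$
the event $\delta=1$ contributes zero, so we may assume $\alpha_0>0$. The event $\delta=0$ contributes at most $\min\{e(v),\alpha_0u\}-ue(v)$. The integral of this bound over $u$ is $e(v)\{\alpha_0-e(v)\}/(2\alpha_0)$.

Since $e(v)\le v$ and $\alpha_0-e(v)\le1-v$, the last expression is at most $x(\alpha_0-x)/(2\alpha_0)$ with $x=\min(v,1-v,\alpha_0/2)$. Integrating over $v$ gives
$$12\,\mathrm{Cov}(U,V)\le\alpha_0^2+\tfrac32\alpha_0(1-\alpha_0)\le\alpha(3-\alpha)/2.$$

Without positivity, equality is attained as follows. Take $\delta$ independent of $U$ with $\mathrm{pr}(\delta=0)=\alpha$. If $\delta=1$, draw $V$ uniformly from $(\alpha/2,1-\alpha/2)$. If $\delta=0$, set $V=\alpha U+(1-\alpha)I(U>1/2)$.

Now redraw $(U,V)$ uniformly within its cell of a $K\times K$ grid, and mix with weight $1/K$ the independent uncensored law. The correlation changes by $O(1/K)$. The density of $(U,V)$ is at most $K$, and its uncensored part is at least $1/K$. Positivity thus holds for $\lambda\le K^{-2}$, which proves the limit. For any $\lambda<1$, increasing the weight of the independent law gives a member of $\mathcal K_0$ with positive correlation. ∎

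**Proof of Theorem 3.** The set $\mathcal K$ is weakly compact, because positivity says that $E\{(\delta-\lambda)\varphi(U,V)\}\ge0$ for all continuous $\varphi\ge0$. Its subset on which $|12\,\mathrm{Cov}(U,V)|\ge\rho$ is compact. By the symmetry $U\mapsto1-U$, this subset is disjoint from $\mathcal K_0$.

Hence, at each law in the subset, one of the functionals $E[\delta I(V\le v)\{I(U\le u)-u\}]$ with rational $u,v$ is nonzero. These functionals are continuous on $\mathcal K$, since the margins have no atoms. A finite subcover gives $N$ and $\gamma>0$ such that $|\rho_k|\ge\rho$ implies $\Gamma(\{k\})\ge2\gamma$. Apply Lemma 1 with $m=1$ and $\epsilon=\gamma/2$. ∎

### B. Proof of Theorem 1

The main step is a statement about the population.

**Proposition 2.** *Fix $\epsilon>0$, $\lambda$ and $L$. For each $s\ge2$ there are parameters*
$$d=O(s^{1/3}),\qquad d'=O(\sqrt s),\qquad N=O(s),\qquad \log(1/\gamma)=O(\sqrt s\log s)$$
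*with the following property. Under (C1)–(C3), if every $T$ eligible for $A$ has $\Gamma(T)\le2\gamma$, then*
$$\sup_tE|S(t\mid\boldsymbol X)-S(t\mid\boldsymbol X_A)|\le\epsilon.$$

By (C1) and (C3), $Y$ is independent of $(C,\boldsymbol X)$ given $\boldsymbol X_{\mathcal D}$. Thus (C2) and (C3) remain true given $\boldsymbol X_{\mathcal D}$, and we work with $x=(U_k)_{k\in\mathcal D}$. Reflecting coordinates does not change $\Gamma$, so we may assume that $S$ is nondecreasing in each coordinate. Write $x=(y,z)$, where $y$ holds the coordinates in $\mathcal D\cap A$ and $z$ those in $B=\mathcal D\setminus A$.

Fix an integer $K$. Take $t_0=-\infty$, $t_K=\infty$ and $F(t_j)=j/K$, and put $S_j(x)=S(t_j\mid x)$. Let $\mathcal M$ be the collection of the at most $(K+1)^2$ products $S_iS_j$. These functions are nondecreasing with values in $[0,1]$. For $h\in\mathcal H$, put $g_h(x)=E\{h(O)\mid x\}$.

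The first lemma compares two survival curves without reference to their censoring laws.

**Lemma 2.** *There are finitely many $h_i\in\mathcal H$, $M_i,M_i'\in\mathcal M$ and real $c_i$ with $\sum_i|c_i|\le8K^2$ such that*
$$\sum_ic_i\{g_{h_i}(x)-g_{h_i}(x')\}M_i(x)M_i'(x')\ge\frac\lambda2\Delta(x,x')^5-\frac{2L^2}K,$$
*where $\Delta(x,x')=\max_j|S_j(x)-S_j(x')|$.*

*Proof.* Primes denote evaluation at $x'$. Put $a_j=S_{j-1}-S_j$ and $\sigma_j=a_jS'_{j-1}-a'_jS_{j-1}$. By (C2), $a_j$, $a_j'$ and $|\sigma_j|$ are at most $L/K$. Let $I_j=\delta I(t_{j-1}<Y^*\le t_j)$ and $R_j=I(Y^*>t_{j-1})$. Define
$$\Psi(O;x,x')=K\sum_{j=1}^K\sigma_j\Big\{S_{j-1}S'_{j-1}I_j-\tfrac12\big(a_jS'_{j-1}+a'_jS_{j-1}\big)R_j\Big\}.$$
Expanding gives $\Psi=\sum_ic_ih_i(O)M_i(x)M_i'(x')$ with $\sum_i|c_i|\le8K^2$. Also, $\Psi$ changes sign when $x$ and $x'$ are exchanged.

Let $G_j=\mathrm{pr}(C>t_j\mid x)$. Conditional independence gives
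$$E(R_j\mid x)=G_{j-1}S_{j-1},\qquad E(I_j\mid x)=G_{j-1}a_j-e_j,$$
with $0\le e_j\le(G_{j-1}-G_j)a_j$. In particular $\sum_je_j\le L/K$. Positivity gives $G_{j-1}\ge\lambda$ whenever $S_{j-1}>0$. Therefore
$$E\{\Psi(O;x,x')\mid x\}\ge\frac{\lambda K}2\sum_jS_{j-1}\sigma_j^2-\frac{L^2}K .$$
Add the same inequality with $x$ and $x'$ exchanged. By antisymmetry, the left side of the lemma is at least
$$\frac{\lambda K}2\sum_j(S_{j-1}+S'_{j-1})\sigma_j^2-\frac{2L^2}K .$$

By symmetry, suppose that $S_m-S'_m=\Delta>0$, so that $S_m\ge\Delta$. For $j\le m$,
$$\frac{S'_j}{S_j}-\frac{S'_{j-1}}{S_{j-1}}=\frac{\sigma_j}{S_jS_{j-1}}.$$
Summing gives $\Delta/S_m\le\sum_{j\le m}|\sigma_j|/S_m^2$, and hence $\sum_{j\le m}|\sigma_j|\ge\Delta^2$. The Cauchy–Schwarz inequality now gives $K\sum_{j\le m}S_{j-1}\sigma_j^2\ge\Delta^5$. ∎

Next we tilt the coordinates in $B$. Cut $[0,1]$ into $N$ equal cells, and let $\phi(u)$ be the average of the function $2u-1$ over the cell containing $u$. Under $E_\theta$, the coordinates are independent, those of $y$ are uniform, and those of $z$ have density $1+\theta\phi$. Write $\|\cdot\|_\theta$ for the corresponding $L^2$ norm, and put $\theta_0=s^{-1/3}/2$. We have the Margulis–Russo type formula
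$$\frac d{d\theta}E_\theta f=\sum_{k\in B}E_\theta\int_0^1f\,\phi(u_k)\,du_k.\tag{2}$$
For nondecreasing $f$, every inner integral is nonnegative. Such derivatives were used to learn sparse functions by Arpe and Mossel (2008), who sample from several biased laws. Here the tilted laws appear only in the proof.

**Lemma 3.** *Fix $\eta\in(0,1)$ and $\kappa\ge1$. There are $d,d',N,\gamma$ of the orders in Proposition 2 with the following property. Suppose that every $T$ eligible for $A$ has $\Gamma(T)\le2\gamma$. Let $f$ be nondecreasing with values in $[0,1]$, and let $|\theta|\le\theta_0$ satisfy $\frac d{d\theta}E_\theta f\le\kappa s^{1/3}$. Then, for $g=g_h$ with $h\in\mathcal H$ and $\bar g(y)=\int g(y,z)\,dz$,*
$$|E_\theta\{(g-\bar g)f\}|\le4\eta .$$

*Proof.* **Step 1: approximation under the tilted law.** Take $N=\lceil s/\eta^2\rceil$. A tilde denotes averaging over product cells. Given the cells, the coordinates are independent and uniform under $E_\theta$.

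Each one-dimensional cell has probability at most $3/(2N)$. Along a coordinate line, the oscillations of $f$ over the $N$ cells sum to at most one. The variance inequality, applied conditionally on the cells, therefore gives $\|f-\tilde f\|_\theta^2\le s/N\le\eta^2$.

Let $v:[0,1]\to[0,1]$ be nondecreasing and constant on cells. Under any density bounded by $3/2$,
$$\mathrm{Var}\,v\le\frac98\iint|v(u)-v(u')|\,du\,du'=\frac94\int v(u)(2u-1)\,du\le3\int v\phi .$$
Apply this to $\tilde f$ in each coordinate. Since $E_\theta\tilde f=E_\theta f$, formula (2) gives
$$\sum_{k\in B}E_\theta\mathrm{Var}_k\tilde f\le3\kappa s^{1/3}.$$
For the remaining coordinates,
$$\sum_{k\in\mathcal D\cap A}E_\theta\mathrm{Var}_k\tilde f\le3E_\theta\Big\{\tilde f\sum_{k\in\mathcal D\cap A}\phi(U_k)\Big\}\le3\sqrt s .$$
Put $d_0=\lceil6\kappa s^{1/3}/\eta^2\rceil$ and $d'=\lceil6\sqrt s/\eta^2\rceil$. Let $P$ be the sum of the Hoeffding components $P_T$ of $\tilde f$ under $E_\theta$ for which $|T\cap B|\le d_0$ and $|T\cap A|\le d'$. Then $\|P\|_\theta\le1$ and $\|\tilde f-P\|_\theta\le\eta$. Since $|g-\bar g|\le1$,
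$$|E_\theta\{(g-\bar g)f\}|\le2\eta+|E_0\{(g-\bar g)PW\}|,\qquad W=\prod_{k\in B}\{1+\theta\phi(u_k)\}.$$

**Step 2: return to the uniform law.** Put $\check P_T=P_T\prod_{k\in T\cap B}\{1+\theta\phi(u_k)\}$. This function has uniform mean zero in each coordinate of $T$, and $\|\check P_T\|_0^2\le(3/2)^{d_0}\|P_T\|_\theta^2$. We have
$$PW=\sum_{T_1}\ \sum_{T_2\subset B\setminus T_1}\theta^{|T_2|}\,\check P_{T_1}\prod_{k\in T_2}\phi(u_k).$$
Under the uniform law, each summand is a Hoeffding component on $T=T_1\cup T_2$. A given $T$ arises from at most $2^{|T\cap B|}$ pairs. By the Cauchy–Schwarz inequality,
$$\sum_T2^{|T\cap B|}\|(PW)_T\|_0^2\le\sum_{T_1,T_2}4^{|T_1\cap B|}(4\theta^2)^{|T_2|}\|\check P_{T_1}\|_0^2\le6^{d_0}(1+4\theta^2)^s\le Z^2,$$
where $Z^2=6^{d_0}\exp(s^{1/3})$. Take $d=\lceil2\log_2(Z/\eta)\rceil=O(s^{1/3})$. The components of $PW$ with $|T\cap B|>d$ then have total norm at most $\eta$.

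**Step 3: the remaining components.** Components with $T\cap B=\emptyset$ are orthogonal to $g-\bar g$. Every other remaining $T$ is eligible for $A$, and there are at most $(s+1)^{d+d'}$ of them. For such $T$, the function $(PW)_T$ is constant on product cells and orthogonal to $\bar g$. Its contribution is therefore $E_0\{\tilde g_T(PW)_T\}$.

On the product of cells $(J_k)_{k\in T}$,
$$\tilde g_T=N^{|T|}E\Big[h(O)\prod_{k\in T}\{I(U_k\in J_k)-1/N\}\Big].$$
Each factor is a difference of two factors from (1), so $|\tilde g_T|\le(2N)^{|T|}\Gamma(T)$. The total contribution is at most $2\gamma Z\{2N(s+1)\}^{d+d'}$. Choose $\gamma$ to make this equal to $\eta$. Then $\log(1/\gamma)=O(\sqrt s\log s)$. ∎

**Proof of Proposition 2.** Use Lemma 3 with $\kappa=2(K+1)^2$. The polynomial $\theta\mapsto\sum_{M\in\mathcal M}E_\theta M$ takes values in $[0,(K+1)^2]$ on $[-\theta_0,\theta_0]$. By the mean value theorem, its derivative is at most $\kappa s^{1/3}$ at some $\theta_+\in(0,\theta_0)$ and at some $\theta_-\in(-\theta_0,0)$. By (2), the same bound holds for each $M$ separately.

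Draw $y$ uniformly. Independently, draw $z$ with tilt $\theta_+$ and $z'$ with tilt $\theta_-$. Take expectations in Lemma 2 at $x=(y,z)$ and $x'=(y,z')$. Because these points share $y$,
$$g_h(x)-g_h(x')=(g_h-\bar g_h)(x)-(g_h-\bar g_h)(x').$$
Integrating out $z'$ in a term of the first kind gives $E_{\theta_+}\{(g_h-\bar g_h)f\}$, where
$$f(y,z)=M_i(y,z)\,E\{M_i'(y,z')\mid y\}.$$
This $f$ is nondecreasing with values in $[0,1]$. The second factor does not involve $z$, so by (2) the derivative of $E_\theta f$ is at most that of $E_\theta M_i$. Lemma 3 bounds the term by $4\eta$. Terms of the second kind are bounded in the same way at $\theta_-$. Hence
$$\tfrac\lambda2E\Delta^5\le64K^2\eta+2L^2/K.\tag{3}$$

It remains to remove the tilt. Put $\bar S_j(y)=E\{S_j(y,z')\mid y\}$. Jensen's inequality gives $E|S_j(y,z)-\bar S_j(y)|\le E\Delta$. The tilted laws increase stochastically with $\theta$, so we can couple $z$ with a uniform $z^0\le z$, independently of $y$. By monotonicity,
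$$E|S_j(y,z)-S_j(y,z^0)|=E_{\theta_+}S_j-E_0S_j\le E_{\theta_+}S_j-E_{\theta_-}S_j\le E\Delta .$$
Thus, under the uniform law, $S_j$ is within $2E\Delta$ in $L^1$ of a function of $\boldsymbol X_A$.

By (C2), each $S(t\mid\cdot)$ is uniformly within $L/K$ of some $S_j$. Conditional expectation is an $L^1$ contraction, so
$$E|S(t\mid\boldsymbol X)-S(t\mid\boldsymbol X_A)|\le4E\Delta+2L/K .$$
By (3), this is at most $\epsilon$ if we choose $K$ large and then $\eta$ small. Both choices depend only on $(\epsilon,\lambda,L)$. ∎

**Proof of Theorem 1.** Take the parameters of Proposition 2 with $\epsilon=\rho/12$, and put $m=d+d'$. For large $b$, Lemma 1 shows that $|\widehat\Gamma(T)-\Gamma(T)|\le\gamma/2$ for all $|T|\le m$, with the stated probability. Work on this event.

When the procedure stops, every eligible set has $\Gamma(T)\le2\gamma$. Proposition 2 gives the inequality in (i) for $A=\widehat{\mathcal A}$. For $k\notin A$, the variable $U_k$ is independent of $\boldsymbol X_A$, so
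$$|\rho_k|=12\Big|\int E\big[(U_k-\tfrac12)\{S(t\mid\boldsymbol X)-S(t\mid\boldsymbol X_A)\}\big]\,dF(t)\Big|\le\rho/2 .$$
This proves (i).

Each step uses a different set with $\Gamma(T)\ge\gamma/2$. By Lemma 1, there are $O(\gamma^{-3})$ steps and $|\widehat{\mathcal A}|=O(d\gamma^{-3})$, which proves (ii).

A step examines at most $(p+1)^d(|\widehat{\mathcal A}|+1)^{d'}$ sets, each at no more than $(N+1)^m$ grid points. After one initial sorting of each variable, a grid point costs $O(nm)$ operations. Since $d=O(s^{1/3})$ and $d'\log(|\widehat{\mathcal A}|+1)=O(s\log s)$, part (iii) follows. ∎

### C. Proof of Theorem 2

**A finite template.** Choose a law in $\mathcal K_0$ with correlation greater than $\rho$. Let $a=\lceil KU\rceil$ and $j=\lceil KV\rceil$, and put
$$q_a(j)=\mathrm{pr}(j\mid a),\qquad m_j=\mathrm{pr}(j,\delta=1\mid a).$$
The number $m_j$ does not depend on $a$. We have $m_j\le q_a(j)\le m_j/\lambda$ and $\sum_jm_j\ge1-\alpha$. For large $K$, the law that is uniform within the cells of this table still has correlation greater than $\rho$.

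Let $Q_a(j)=\sum_{i\le j}q_a(i)$. For each $j$, sort $Q_1(j),\ldots,Q_K(j)$ into nonincreasing order, as in Strothmann, Dette, and Siburg (2024). Sorting is order preserving and commutes with adding a constant. It therefore preserves the inequalities $m_j\le Q_a(j)-Q_a(j-1)\le m_j/\lambda$. It also preserves the margins. It does not decrease $\mathrm{Cov}(a,j)=-\sum_i\mathrm{Cov}\{a,Q_a(i)\}$.

Finally, fix $\pi_0$ with $\max(\lambda,1-\alpha)<\pi_0<1$. Mix $(q_a(j),m_j)$ with a small weight of $(1/K,\pi_0/K)$. We obtain a positive table with uniform margins and correlation greater than $\rho$, such that
$$Q_a(j)\text{ is nonincreasing in }a,\qquad\lambda<\frac{m_j}{q_a(j)}<1,\qquad\sum_jm_j>1-\alpha .$$

**A random monotone model.** The construction adapts the random monotone formulas of Talagrand (1996) and Blum, Burch, and Langford (1998). All covariates are uniform. Let $r\in\{s-1,s-2\}$ be even. One *target* covariate $U_0$ determines $a=\lceil KU_0\rceil$. A further $r$ covariates determine the random set $z=\{i\le r:U_i>1/2\}$.

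For an integer $1\le w\le\sqrt r$ and a small constant $\beta\le1/8$, define the band
$$\mathcal B=\{z:\ \big||z|-r/2\big|\le\beta r/w\}.$$
Hoeffding's inequality gives
$$\mathrm{pr}(z\notin\mathcal B)\le2\exp(-2\beta^2r/w^2).\tag{4}$$

For the $w$-subsets $T$ of $\{1,\ldots,r\}$, draw independent $\xi_T\in[0,1]$ with distribution function $v^{1/\binom{r/2}w}$. Put $H(z)=\max_{T\subset z}\xi_T$. This function is nondecreasing in $z$, and
$$\mathrm{pr}_\xi\{H(z)\le v\}=v^{\nu(z)},\qquad\nu(z)=\binom{|z|}w\Big/\binom{r/2}w .$$
For $r\ge64$, consecutive binomial coefficients $\binom{i}{w}$ in the band have ratio at most $e^{4w/r}$. Hence $|\log\nu(z)|\le4\beta$ on $\mathcal B$.

Set $J(a,z)=\min\{j:Q_a(j)\ge H(z)\}$ in the band, $J=1$ below it, and $J=K$ above it. Then $J$ is nondecreasing in $a$ and $z$. Given the covariates, let $Y$ be uniform on $((J-1)/K,J/K)$. Thus (C1) holds. In the band,
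$$q_{a,z}(j):=\mathrm{pr}_\xi\{J(a,z)=j\}=Q_a(j)^{\nu(z)}-Q_a(j-1)^{\nu(z)},$$
which tends uniformly to $q_a(j)$ as $\beta\to0$.

Given the covariates and independently of $Y$, let $C=2$ with probability $\pi(a,z)$ and $C=0$ otherwise. We take
$$\pi(a,z)=m_J/q_{a,z}(J)\ \text{ in the band},\qquad\pi(a,z)=\pi_0\ \text{ outside it}.$$
For small $\beta$, there are constants $\kappa_0,q_0>0$ such that $\pi\in[\lambda+\kappa_0,1-\kappa_0]$ and $q_{a,z}(j)\ge q_0$. Put $f_{aj}(z)=I\{J(a,z)=j\}$ and $g_{aj}=\pi f_{aj}$. By construction,
$$E_\xi g_{aj}(z)=m_j\qquad(z\in\mathcal B).\tag{5}$$

The Spearman correlation of $U_0$ and $Y$ is a continuous function of the table $E_zf_{aj}$. So there is $\epsilon_0>0$ with the following property: if this table is within $\epsilon_0$ of $q_a(j)$, then the correlation is at least $\rho$ and $\mathrm{pr}(J=j)\ge1/(2K)$ for all $j$. The last bound gives (C2) with $L_0=2K$. We also take $\epsilon_0<\sum_jm_j-(1-\alpha)$, and fix $\beta$ so small that $|q_{a,z}(j)-q_a(j)|\le\epsilon_0/3$.

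**Near independence.** For $z\in\mathcal B$, let $\chi(z,z')$ be the fraction of the $w$-subsets of $z$ that lie in $z'$. Set $\chi(z,z')=0$ for $z\notin\mathcal B$.

**Lemma 4.** *Given $z_1,\ldots,z_n$, the joint law of the $H(z_i)$ with $z_i\in\mathcal B$ is within $2\sum_{i\ne l}\chi(z_i,z_l)$ in total variation of the product of its margins.*

*Proof.* In the maximum defining $H(z_i)$, replace each $\xi_T$ shared with another $z_l$ by a private independent copy. The new maxima are independent and have the correct margins. The old and new maxima for $z_i$ differ only if one of them is attained at a shared set. By symmetry, each of these two events has probability at most $\sum_{l\ne i}\chi(z_i,z_l)$. ∎

For independent $z,z'$ we have $E\chi(z,z')\le2^{-w}$. If $z'$ is obtained by flipping each bit of $z$ with probability $1/4$, then $E\chi(z,z')\le(3/4)^w$.

Let $\varphi$ be any of the functions $f_{aj},g_{aj}$, and put $\varphi^\circ=\varphi-E_\xi\varphi$. Outside the band, $\varphi$ does not depend on $\xi$. Lemma 4 with $n=2$ therefore gives
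$$\mathrm{Cov}_\xi\{\varphi(z),\varphi(z')\}\le2\chi(z,z')+2\chi(z',z).$$
Average this over the flipped pair. With $\Pi_d$ denoting projection onto polynomials of degree at most $d$, we obtain
$$E_\xi\|\Pi_d\varphi^\circ\|^2\le4\cdot2^d(3/4)^w .\tag{6}$$

**Proof of (iii).** Take $w=\lfloor c_1\sqrt r\rfloor$, with $c_1$ so small that the bound in (4) is at most $\epsilon_0/3$. By (6) with $d=0$, the averages $E_zf_{aj}$ and $E_zg_{aj}$ concentrate around their $\xi$-means as $r\to\infty$. Together with (5), this shows the following for large $s$. With $\xi$-probability at least $1/2$, the model satisfies (C1)–(C3) and the target belongs to $\mathcal D_\rho$.

Fix the positions of the $r$ auxiliary covariates. Place the target at a uniformly random position $k$ among the other $p-r$. By Lemma 4, the joint law of $k$ and the sample, averaged over $\xi$, is within $2n^22^{-w}$ of the law in which each subject uses an independent copy of $\xi$.

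Under the latter law, the distribution of $O$ given the covariates does not depend on $a$. This follows from (5) in the band, and from the definitions outside it. The sample is then independent of $k$. Hence, under the original mixture,
$$\mathrm{pr}(k\in\widehat{\mathcal A})\le\ell/(p-r)+2n^22^{-w}.$$
Conditioning on the above event for $\xi$ at most doubles this bound. Since $p\ge2r$, part (iii) follows. ∎

**Proof of (i).** Now take $w=\lfloor r^{1/3}\rfloor$, so that the bound in (4) is at most $2e^{-2\beta^2w}$. Let $d=\lfloor c_2w\rfloor$ with $c_2>0$ small. By (6) and Markov's inequality, we can fix $\xi$ so that
$$\epsilon_1:=\max_\varphi\|\Pi_{2d}\varphi^\circ\|+\mathrm{pr}(z\notin\mathcal B)^{1/2}$$
satisfies $3^d\epsilon_1\to0$ as $r\to\infty$. For large $r$, the table $E_zf_{aj}$ is then within $\epsilon_0$ of $q_a(j)$.

We next adjust the censoring probabilities so that all low-order moments cancel exactly. The use of duality and Bonami's inequality follows Dachman-Soled et al. (2015). Here the correction must also be uniformly small, to preserve positivity.

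Let $P(z)$ have degree at most $d$ and $\|P\|=1$. Then $P^2$ has degree at most $2d$ and $\|P^2\|\le3^d$. Since $E_\xi f_{aj}\ge q_0$ in the band,
$$E(f_{aj}P^2)\ge q_0-3^d\epsilon_1\ge q_0/2 .$$
Hölder's inequality gives $E(f_{aj}P^2)\le\{E(f_{aj}|P|)\}^{2/3}(EP^4)^{1/3}$. Therefore
$$E(f_{aj}|P|)\ge(q_0/2)^{3/2}3^{-d}.$$
On the other hand, (5) gives $|E\{(m_j-g_{aj})P\}|\le\epsilon_1$.

For large $r$, the linear functional $f_{aj}P\mapsto E\{(m_j-g_{aj})P\}$ is thus well defined on a subspace of $L^1$ and has norm at most $\kappa_0$. By the Hahn–Banach theorem, it is represented by a function $b_{aj}(z)$ with $|b_{aj}|\le\kappa_0$. Replace $\pi$ by
$$\pi'(a,z)=\pi(a,z)+b_{a,J(a,z)}(z)\in[\lambda,1].$$
For all $a,j$ and every $P$ of degree at most $d$, we now have
$$E_z(\pi'f_{aj}P)=m_jE_zP .$$

Taking $P=1$ shows that the censoring rate is $1-\sum_jm_j<\alpha$, so (C3) holds. Taking $P$ to be the indicator of a pattern of $d$ bits shows that $O$ is independent of $U_0$ and any $d$ auxiliary covariates jointly. The law of $Y$ given the covariates is unchanged, so the target still belongs to $\mathcal D_\rho$. This proves (i). ∎

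**Proof of (ii).** Use the model from (i). Let $E_*$ denote expectation when $O$ has the same marginal law but is independent of $\boldsymbol X$. The likelihood ratio $\mathcal L$ of the model with respect to this law is bounded by
$$b_1=1\Big/\min\Big(m_1,\ldots,m_K,\,1-\sum_jm_j\Big).$$
By (i), its Hoeffding decomposition in the covariates has the form $\mathcal L=1+\sum_{|T|>d}\mathcal L_T$.

Place the $r+1$ relevant covariates by a uniformly random injection $\iota$ into $\{1,\ldots,p\}$. For a fixed query $\psi$, orthogonality gives
$$(E_\iota\psi-E_*\psi)^2\le b_1^2\sum_{T\subset\mathrm{im}\,\iota,\ |T|>d}\|\psi_T\|_*^2 .$$
A fixed $T$ lies in the image of $\iota$ with probability at most $(s/p)^{|T|}$, and $\sum_T\|\psi_T\|_*^2\le1$. The right side therefore has mean at most $b_1^2(s/p)^{d+1}$. This is at most $p^{-cs^{1/3}}$ for $p\ge s^2$ and $s\ge s_0$.

Answer each query by $E_*\psi$ whenever that answer is valid. Fix the random seed of the algorithm, and consider the run in which every answer is $E_*\psi$. Its queries and its output do not depend on $\iota$. By Markov's inequality, the actual run coincides with it except with probability $q\tau^{-2}p^{-cs^{1/3}}$. Its output contains the target with probability at most $\ell/p$. Averaging over the seed and choosing the least favourable $\iota$ proves (ii). ∎
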